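# MIN-SUP DUALITY WITHOUT COMPACTNESS AND NORM-ONE PROJECTIONS FROM THE BIDUAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problems $(P)$ of minimizing, over a product of balls of a real Banach space $X$, a supremum of functions generated by a given class of Lipschitz convex functions containing the distance. We prove that all of them satisfy min-sup duality with finitely supported multipliers if and only if some retraction of $X^{**}$ onto $X$ does not increase the functions of the class. It suffices to test problems whose size is at most the density of $X$. For norms of affine combinations, and for multifacility location problems when $X$ is smooth, the condition is that $X$ be 1-complemented in $X^{**}$. In particular, a smooth space which is a nonexpansive retract of its bidual is 1-complemented in it, and so is a separable space with a norm-one Banach limit. An example shows that testing problems with finitely many vector variables is not enough.

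**Key words:** *convex infinite programming, min-sup duality, bidual, nonexpansive retraction, Banach limit*

**Mathematics Subject Classification:** *90C25, 90C48, 46B10, 46B20, 46N10*

## 1 Introduction

Chebyshev centers, minimax facility location and worst-case approximation all ask for a point at which the largest of many convex functions is as small as possible. Given a non-empty closed convex subset $C$ of a locally convex space and a non-empty family $(h_t)_{t\in T}$ of proper lower semicontinuous (lsc) convex functions, the problem and its Lagrangian dual are

$$(P)\quad \inf_x\ \sup_{t\in T}h_t(x),\ \text{ s.t. } x\in C,$$

$$(D)\quad \sup_\xi\ \inf_{x\in C}\sum_{t\in\operatorname{supp}\xi}\xi_th_t(x),\ \text{ s.t. }\xi\in S_T,$$

where $S_T$ is the set of finitely supported probability vectors on $T$. One always has $\sup(D)\le\inf(P)$. We say that $(P)$ has the *min-sup property* if either $\sup(D)=+\infty$ or $\min(P)=\sup(D)\in\mathbb R$.

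Goberna, López and Volle [9, Theorem 2.4] obtained this property under two hypotheses. Some finite non-negative combination of the $h_t$, restricted to $C$, must have weakly locally compact sublevel sets, and the recession directions common to $C$ and all the $h_t$ must form a linear subspace. Hypotheses of the same kind are used in [6], while [5] and [14] remove the gap under Slater-type conditions by changing the relaxation or the dual. Here we keep $(D)$ and ask what exactly can replace compactness. Since a single problem may have the min-sup property by accident, we ask this for all the problems generated by a class of functions.

Let $X$ be a real Banach space with closed unit ball $B_X$. Throughout, $\kappa$ is an infinite cardinal such that $X$ has a dense subset of cardinality at most $\kappa$. Let $\mathcal H$ be a set of Lipschitz convex functions $\phi:X^n\to\mathbb R$, with $n$ depending on $\phi$, which contains the distance $(x,y)\mapsto\|x-y\|$. An *$\mathcal H$-problem* is a problem $(P)$ in a product space $X^J$, $J\neq\emptyset$, with

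$$C=\prod_{j\in J}\rho_jB_X,\qquad h_t(x)=\phi_t(A_tx)-r_t. \tag{1.1}$$

Here $\rho_j>0$, $r_t\in\mathbb R$, $\phi_t\in\mathcal H$, and each component of $A_tx$ is either one of the variables $x_j$ or a fixed vector of $X$. The *size* of the problem is $\max\{|J|,|T|\}$. The recession hypothesis of [9] always holds for (1.1), whereas the compactness hypothesis holds only when $X$ is reflexive.

Three classes $\mathcal H_1\subset\mathcal H_2\subset\mathcal H_3$ are of special interest:

$$\mathcal H_1=\{\|x-y\|\},\qquad \mathcal H_2=\{\|x-y-a\|:a\in X\},$$

$$\mathcal H_3=\Big\{\Big\|\sum_{i=1}^nc_ix_i-a\Big\|:\ n\ge1,\ c\in\mathbb R^n,\ a\in X\Big\}.$$

The $\mathcal H_1$-problems are the minimax *multifacility location problems*: they involve only distances between two facilities, or between a facility and a fixed site.

**Example 1.1.** Take $X=c_0$, $C=B_X$ and $h_t(x)=\|x-2e_t\|$, $t\in\mathbb N$. Each $h_t$ is at least $1$ on $C$. For finite $I\subset\mathbb N$, all the $h_t$ with $t\in I$ equal $1$ at $\sum_{s\in I}e_s$. Since the coordinates of any $x\in c_0$ tend to zero,
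$$1=\sup(D)<\min(P)=2.$$
In contrast, every $\mathcal H_3$-problem in the non-reflexive space $L_1[0,1]$ has the min-sup property, by Theorem 3.4 below.

We call $X$ *1-complemented in $X^{**}$* if it is the range of a linear projection of $X^{**}$ of norm at most one. For $\mathcal H_1$-problems with a single variable, the min-sup property amounts to the *finite-infinite intersection property*: closed balls with the finite intersection property have a common point. The question whether this forces 1-complementation goes back to Lindenstrauss [15]; see also [1] and [10]. We show that it does not, even if any finite number of variables is allowed. For separable smooth spaces, however, countably many variables do force it.

The paper has three further sections.

Section 2 proves that all $\mathcal H$-problems have the min-sup property exactly when there is a retraction of $X^{**}$ onto $X$ compatible with $\mathcal H$, and that problems of size at most $\kappa$ decide the matter (Theorem 2.4). As a consequence, a separable space with a norm-one Banach limit is 1-complemented in its bidual (Corollary 2.6). This was known under the metric approximation property [8, Corollary 4.2.6], and it settles the norm-one case of a question of Goucher and Kania [12, Section 3.1].

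Section 3 shows that a nonexpansive retraction of $X^{**}$ onto $X$ can be replaced by a linear one if $X$ is smooth, or if the retraction commutes with translations by $X$ (Theorem 3.3). This identifies the spaces with the min-sup property for $\mathcal H_2$ and $\mathcal H_3$ and, among smooth spaces, for $\mathcal H_1$ (Theorem 3.4).

Section 4 constructs a separable smooth space, not complemented in its bidual, in which all $\mathcal H_3$-problems with finitely many variables have the min-sup property (Theorem 4.3).

We do not decide whether smoothness is needed for $\mathcal H_1$, nor the question of [12] for means of norm greater than one.

## 2 The Min-Sup Property and Retractions

We regard $X$ as a subspace of $X^{**}$. For $\phi\in\mathcal H$, the biconjugate $\phi^{**}$ is a real-valued $w^*$-lsc convex extension of $\phi$ to $(X^{**})^n$, and its epigraph is the $w^*$-closure of $\operatorname{epi}\phi$. For $\phi\in\mathcal H_3$, it is given by the same formula as $\phi$.

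With the data (1.1) we associate

$$\widehat C=\prod_{j\in J}\rho_jB_{X^{**}},\qquad \widehat h_t(z)=\phi_t^{**}(A_tz)-r_t,$$

and the problem $(\widehat P)$ of minimizing $\sup_t\widehat h_t$ on $\widehat C$. This set is compact for the product of the $w^*$-topologies. The following lemma is a form of the biconjugate relaxation (compare [5]).

**Lemma 2.1.** *For every $\mathcal H$-problem,*
$$\sup(D)=\sup_{I}\ \inf_{x\in C}\max_{t\in I}h_t(x)=\min(\widehat P)\in\ ]-\infty,+\infty],$$
*where $I$ ranges over the non-empty finite subsets of $T$.*

*Proof.* For finitely many real-valued convex functions on a convex set, one has $\inf_C\max_{t\in I}h_t=\max_{\xi\in S_I}\inf_C\sum_{t\in I}\xi_th_t$, by [7]. This gives the first equality.

Fix $I$ and $z\in\widehat C$, and consider the convex set
$$\big\{(A_tx-u_t,s_t)_{t\in I}:\ x\in C,\ (u_t,s_t)\in\operatorname{epi}\phi_t\big\},$$
which lies in a finite product of Banach spaces. By Goldstine's theorem and the above description of $\operatorname{epi}\phi_t^{**}$, the point $(0,\phi_t^{**}(A_tz))_{t\in I}$ belongs to its weak closure, hence to its norm closure. The $\phi_t$ are Lipschitz, so for each $\varepsilon>0$ there is $x\in C$ with $h_t(x)\le\widehat h_t(z)+\varepsilon$ for all $t\in I$. As $C\subset\widehat C$ and $\widehat h_t$ extends $h_t$, we get
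$$\inf_C\max_{t\in I}h_t=\min_{\widehat C}\max_{t\in I}\widehat h_t\in\mathbb R.$$
By compactness and lower semicontinuity, the supremum over $I$ of the right-hand side is $\min(\widehat P)$. $\square$

Let $\mathcal S$ be the set of maps $f:X^{**}\to X^{**}$ which fix every point of $X$ and satisfy

$$\phi^{**}(f(z_1),\dots,f(z_n))\le\phi^{**}(z_1,\dots,z_n) \tag{2.1}$$

for all $\phi\in\mathcal H$ and all $z_1,\dots,z_n\in X^{**}$. This set contains the identity and is stable under composition.

**Definition 2.2.** An *$\mathcal H$-retraction* is a map $R\in\mathcal S$ with values in $X$.

Let $\Omega$ be the set of all maps $f:X^{**}\to X^{**}$ fixing $X$ pointwise and satisfying $\|f(z)\|\le\|z\|$ for all $z$. It is compact for pointwise $w^*$-convergence. Since $\mathcal H$ contains the distance, $\mathcal S\subset\Omega$. Each inequality (2.1) defines a closed subset of $\Omega$, so $\mathcal S$ is compact.

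We build a retraction one point at a time. This idea comes from the work of Mycielski and Ryll-Nardzewski on equationally compact algebras [19], with a covering argument here taking the place of their counting argument.

**Lemma 2.3.** *Assume that every $\mathcal H$-problem of size at most $\kappa$ has the min-sup property. Then, for each $p\in X^{**}$, there is $f\in\mathcal S$ with $f(p)\in X$.*

*Proof.* Suppose that the set $K=\{f(p):f\in\mathcal S\}$ misses $X$. In particular $p\notin X$. Being $w^*$-compact, $K$ is norm closed, so that
$$\delta_a:=\tfrac12\operatorname{dist}(a,K)>0\qquad(a\in X).$$
The topology of $X$ has a base of cardinality at most $\kappa$. Hence there is $X_1\subset X$, $|X_1|\le\kappa$, such that the open balls of center $a$ and radius $\delta_a$, $a\in X_1$, cover $X$.

For $a\in X_1$, the compact set
$$\Omega_a=\{f\in\Omega:\|f(p)-a\|\le\delta_a\}$$
misses $\mathcal S$. So there is a non-empty finite set $T_a$ of inequalities (2.1) which has no common solution in $\Omega_a$.

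Let $T=\bigcup_{a\in X_1}T_a$. Let $J$ consist of $p$ and of all points of $X^{**}\setminus X$ occurring in these inequalities, and put $\rho_z=\|z\|$ for $z\in J$. To the inequality $t=(\phi;z_1,\dots,z_n)\in T$ we attach the function
$$h_t(x)=\phi(u_1,\dots,u_n)-\phi^{**}(z_1,\dots,z_n),\qquad x\in X^J,$$
where $u_i=x_{z_i}$ if $z_i\in J$, and $u_i=z_i$ if $z_i\in X$.

This is an $\mathcal H$-problem of size at most $\kappa$. All the $\widehat h_t$ vanish at the point $(z)_{z\in J}\in\widehat C$, so $\sup(D)\le0$ by Lemma 2.1. By assumption, there is $\overline x\in C$ with $h_t(\overline x)\le0$ for all $t\in T$.

Define $f(z)=\overline x_z$ for $z\in J$, and $f(z)=z$ otherwise. Then $f\in\Omega$, and $f$ satisfies all the inequalities in $T$. But $f(p)\in X$, so $f\in\Omega_a$ for some $a\in X_1$. This contradicts the choice of $T_a$. $\square$

Denote by $S(P)$ and $S(\widehat P)$ the optimal sets of the two problems.

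**Theorem 2.4.** *The following statements are equivalent:*

*(i) Every $\mathcal H$-problem of size at most $\kappa$ has the min-sup property.*

*(ii) Every $\mathcal H$-problem has the min-sup property.*

*(iii) There exists an $\mathcal H$-retraction $R$.*

*In that case, whenever $\sup(D)<+\infty$,*
$$S(P)=\{(R(z_j))_{j\in J}:\ z\in S(\widehat P)\}. \tag{2.2}$$

*Proof.* $(iii)\Rightarrow(ii)$. Assume $\sup(D)<+\infty$ and let $z\in S(\widehat P)$. The point $x=(R(z_j))_{j\in J}$ belongs to $C$, and $h_t(x)\le\widehat h_t(z)$ for all $t$. By Lemma 2.1,
$$\sup_th_t(x)\le\sup(D)\le\inf(P).$$
This proves (ii) and one inclusion in (2.2). For the other, any point of $S(P)$ now belongs to $S(\widehat P)$, and $R$ fixes its coordinates.

$(ii)\Rightarrow(i)$ is clear.

$(i)\Rightarrow(iii)$. Consider the maps $g:E\to X$, with $E\subset X^{**}$, which are restrictions of members of $\mathcal S$, and order them by extension. The members of $\mathcal S$ extending a given $g$ form a non-empty compact set. Hence the union of a chain of such maps is again such a map, and Zorn's lemma gives a maximal one, $g=f|_E$ with $f\in\mathcal S$.

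Let $z\in X^{**}$. By Lemma 2.3, there is $f'\in\mathcal S$ with $f'(f(z))\in X$. The map $f'\circ f\in\mathcal S$ still extends $g$, because $g$ takes its values in $X$, and it sends $z$ into $X$. By maximality, $z\in E$. Thus $E=X^{**}$ and $g$ is an $\mathcal H$-retraction. $\square$

**Example 2.5.** (a) The $\mathcal H_1$-retractions are the nonexpansive retractions of $X^{**}$ onto $X$.

(b) The $\mathcal H_2$-retractions are the nonexpansive retractions such that
$$R(z+x)=R(z)+x\qquad(z\in X^{**},\ x\in X). \tag{2.3}$$
Indeed, (2.3) follows from $\|R(z+x)-R(z)-x\|\le\|(z+x)-z-x\|=0$, and the converse is immediate.

(c) The $\mathcal H_3$-retractions are the linear projections onto $X$ of norm at most one. Linearity follows by applying (2.1) to $\|\alpha x_1+\beta x_2-x_3\|$ at $(z,z',\alpha z+\beta z')$.

(d) If $\mathcal H\supset X^*$, then (2.1) forces $R(z)=z$, so (iii) means that $X$ is reflexive. Weak compactness is thus the extreme case of Theorem 2.4.

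We now give an application. Let $m$ be a scalar invariant mean on a semigroup $\Gamma$; such means exist when $\Gamma$ is abelian. It acts on bounded functions $u:\Gamma\to X^{**}$ by
$$\langle m(u),x^*\rangle=m(\langle u(\cdot),x^*\rangle).$$
An *$X$-valued invariant 1-mean* on $\Gamma$ is a translation invariant linear map $M:\ell_\infty(\Gamma,X)\to X$, of norm at most one, which sends each constant function to its value. For $\Gamma=\mathbb N$, this is a norm-one *Banach limit*.

By [12, Theorem A], such a mean on the free abelian group of rank $|X^{**}|$ makes $X$ 1-complemented in $X^{**}$. We reduce the rank to $\kappa$.

**Corollary 2.6.** *Assume that either (a) $\Gamma$ is the free abelian group $\mathbb Z^{(\kappa)}$, or (b) $X$ is separable and $\Gamma$ is $\mathbb N$ or a countably infinite amenable group. Then $X$ is 1-complemented in $X^{**}$ if and only if there is an $X$-valued invariant 1-mean on $\Gamma$.*

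*Proof.* If $\pi$ is a projection onto $X$ of norm at most one, take $M=\pi\circ m$.

Conversely, let $M$ be given. Call $N\subset\Gamma$ *null* if $M$ vanishes on all functions supported in $N$. Finite unions of null sets are null, and
$$\|Mu\|\le\sup_{\gamma\notin N}\|u(\gamma)\|\quad\text{for every null set }N. \tag{2.4}$$

In a group, a set with infinitely many pairwise disjoint translates is null (compare [12, Lemma 2.1]). Indeed, adding $n$ disjoint translates of a function $u$ supported in it gives $n\|Mu\|\le\|u\|$. In $\mathbb N$, finite sets are null by shift invariance.

We can therefore assign to each $\gamma\in\Gamma$ a finite set $I_\gamma\subset\kappa$ so that $\{\gamma:t\notin I_\gamma\}$ is null for every $t\in\kappa$. In case (a), take $I_\gamma=\operatorname{supp}\gamma$. In case (b), take $\kappa=\aleph_0$, enumerate $\Gamma$ as $(\gamma_n)$, and put $I_{\gamma_n}=\{0,\dots,n\}$.

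Consider an $\mathcal H_3$-problem of size at most $\kappa$ with $r=\sup(D)<+\infty$. Repeating functions if necessary, assume $T=\kappa$. By Lemma 2.1, there are $x^\gamma\in C$ with
$$h_t(x^\gamma)\le r+\frac1{1+|I_\gamma|}\qquad(t\in I_\gamma).$$
Put $\overline x_j=M(\gamma\mapsto x_j^\gamma)$, so that $\overline x\in C$. For any finite $I\subset T$ containing $t$, the linearity of $M$ and (2.4) give
$$h_t(\overline x)\le\sup\{h_t(x^\gamma):I_\gamma\supset I\}\le r+\frac1{1+|I|}.$$
Letting $|I|\to\infty$, we get $h_t(\overline x)\le r$ for all $t$. Theorem 2.4 and Example 2.5(c) complete the proof. $\square$

Separability cannot be dropped in (b). The space of countably supported bounded functions on an uncountable set has a coordinatewise Banach limit, and it is not complemented in its bidual (see [12, Section 1]).

## 3 Linearization of Nonexpansive Retractions

Lindenstrauss [16] showed that a Lipschitz retraction onto a subspace can be linearized when that subspace is complemented in its bidual (see also [3, Chapter 7]). In our situation this hypothesis is the desired conclusion, and averaging only produces operators with values in $X^{**}$. We shall use the averaged operators to contradict a minimality property.

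Let $\mathcal L$ be the set of linear operators $L:X^{**}\to X^{**}$ with $\|L\|\le1$ which fix $X$ pointwise. It is convex, stable under composition, and compact for pointwise $w^*$-convergence. The first lemma uses the minimal seminorm device from the theory of injective envelopes [13].

**Lemma 3.1.** *There is $L_0\in\mathcal L$ such that $\|Lp\|=\|p\|$ for all $L\in\mathcal L$ and all $p\in L_0(X^{**})$.*

*Proof.* Order the seminorms $z\mapsto\|Lz\|$, $L\in\mathcal L$, pointwise. For each $L'\in\mathcal L$, the set
$$\{L\in\mathcal L:\|Lz\|\le\|L'z\|\ \text{for all }z\}$$
is non-empty and compact. So every chain has a lower bound, and there is a minimal seminorm $\|L_0\cdot\|$. For $L\in\mathcal L$ we have $LL_0\in\mathcal L$ and $\|LL_0z\|\le\|L_0z\|$ for all $z$. By minimality, equality holds. $\square$

The second lemma refines the classical averaging by preserving the value at a prescribed point.

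**Lemma 3.2.** *Let $f:X^{**}\to X^{**}$ be nonexpansive, with $f(0)=0$ and $f(z+x)=f(z)+x$ for all $z\in X^{**}$ and $x\in X$. For every $p\in X^{**}$, there is $L\in\mathcal L$ with $Lp=f(p)$.*

*Proof.* For $n\ge1$, define
$$f_n(z)=\sum_{k=0}^{n-1}\Big[f\Big(\frac{kp+z}{n}\Big)-f\Big(\frac{kp}{n}\Big)\Big].$$
Each $f_n$ is nonexpansive, vanishes at $0$, and satisfies $f_n(z+x)=f_n(z)+x$ for $x\in X$. By telescoping,
$$f_n(z+p)-f_n(z)=f(p+z/n)-f(z/n)\longrightarrow f(p)$$
in norm. Let $g$ be the pointwise $w^*$-limit of $(f_n)$ along a free ultrafilter. Then $g$ is nonexpansive, and
$$g(z+x)=g(z)+x\quad(x\in X),\qquad g(z+p)=g(z)+f(p).$$

Take an invariant mean $m$ on the additive group of $X^{**}$, and put
$$Lz=m\big(w\mapsto g(w+z)-g(w)\big).$$
By invariance, $L$ is additive. Since $\|Lz\|\le\|z\|$, it is continuous, hence linear. The two identities for $g$ give $Lx=x$ for $x\in X$, and $Lp=f(p)$. $\square$

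Recall that $X$ is *smooth* if its norm is Gâteaux differentiable at every non-zero point.

**Theorem 3.3.** *Let $R$ be a nonexpansive retraction of $X^{**}$ onto $X$. Assume that either $R$ satisfies (2.3) or $X$ is smooth. Then $X$ is 1-complemented in $X^{**}$.*

*Proof.* Let $L_0$ be as in Lemma 3.1. Its range is a linear subspace containing $X$, and it suffices to show that this range is $X$.

Suppose that $z\in L_0(X^{**})\setminus X$, and put $a=R(z)$ and $p=z-a$. Then $p\neq0$ and $p\in L_0(X^{**})$. Replacing $R$ by the nonexpansive retraction $R(\cdot+a)-a$, which equals $R$ when (2.3) holds, we may assume that
$$R(p)=0. \tag{3.1}$$
The set $K=\{Lp:L\in\mathcal L\}$ is convex and $w^*$-compact. By Lemma 3.1, all its elements have norm $\|p\|$.

If $R$ satisfies (2.3), Lemma 3.2 and (3.1) give $0\in K$, a contradiction.

Assume now that $X$ is smooth. Separating $K$ from the $w^*$-compact ball $\frac12\|p\|B_{X^{**}}$, we find a norm-one functional in $X^*$ which exceeds $\frac12\|p\|$ on $K$. By the Bishop–Phelps theorem [4], the norm-attaining functionals are dense in the unit sphere of $X^*$. As $K$ is bounded, there are $x^*\in X^*$ and $e\in X$ with
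$$\|x^*\|=\|e\|=\langle e,x^*\rangle=1,\qquad \langle u,x^*\rangle>0\quad(u\in K). \tag{3.2}$$
The functional $x^*$ is the derivative of the norm at $e$, so that
$$\|x+ne\|-n\longrightarrow\langle x,x^*\rangle\qquad(x\in X). \tag{3.3}$$

We have $\|R(u+ne)-ne\|\le\|u\|$ for all $u\in X^{**}$. So we may define, along a free ultrafilter,
$$g(u)=w^*\text{-}\lim_n\ [R(u+ne)-ne].$$
The map $g$ is nonexpansive and fixes $X$ pointwise. For $x\in X$, (3.1) gives
$$\|R(p+x+ne)\|=\|R(p+x+ne)-R(p)\|\le\|x+ne\|.$$
Together with (3.3), this yields
$$\langle g(p+x)-x,x^*\rangle\le\lim_n\big[\|x+ne\|-n-\langle x,x^*\rangle\big]=0\qquad(x\in X). \tag{3.4}$$

Let $m$ be an invariant mean on the additive group of $X$. Since $\|g(u+x)-x\|\le\|u\|$, we can put
$$f(u)=m\big(x\mapsto g(u+x)-x\big).$$
Then $f$ is nonexpansive and $f(0)=0$. By invariance, $f(u+y)=f(u)+y$ for all $y\in X$. Lemma 3.2 gives $f(p)\in K$, while (3.4) gives $\langle f(p),x^*\rangle\le0$. This contradicts (3.2). $\square$

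Two earlier results are close to Theorem 3.3. Smoothness is used for linearization in [2], but there it is a property of the ambient space, whereas we assume nothing about $X^{**}$. Under (2.3), the map $z+X\mapsto z-R(z)$ is a Lipschitz right inverse of the quotient map onto $X^{**}/X$. Godefroy and Kalton [11] linearize such inverses when the quotient is separable, and show that this can fail for non-separable quotients. Theorem 3.3 needs no separability.

We can now describe the spaces in which the three classes of the introduction have the min-sup property.

**Theorem 3.4.** *The following statements are equivalent:*

*(i) $X$ is 1-complemented in $X^{**}$.*

*(ii) Every $\mathcal H_3$-problem has the min-sup property.*

*(iii) Every $\mathcal H_2$-problem of size at most $\kappa$ has the min-sup property.*

*(iv) No $\mathcal H_3$-problem of size at most $\kappa$ satisfies $\sup(D)<\inf(P)=+\infty$.*

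*If $X$ is smooth, they are also equivalent to:*

*(v) Every multifacility location problem of size at most $\kappa$ has the min-sup property.*

*Proof.* Theorem 2.4 and Example 2.5(c) give $(i)\Rightarrow(ii)$, and (ii) clearly implies (iii), (iv) and (v).

By Theorem 2.4 and Example 2.5, statement (v) provides a nonexpansive retraction, and (iii) provides one satisfying (2.3). So Theorem 3.3 gives $(iii)\Rightarrow(i)$ and, for smooth $X$, $(v)\Rightarrow(i)$.

Finally, suppose that an $\mathcal H_2$-problem of size at most $\kappa$ lacks the min-sup property. Then $r=\sup(D)\in\mathbb R$, and no $x\in C$ satisfies $h_t(x)\le r$ for all $t$. The functions $n(h_t-r)$, with $n\ge1$ and $t\in T$, define an $\mathcal H_3$-problem of size at most $\kappa$. Its primal value is $+\infty$, and its dual value is at most $0$ by Lemma 2.1. This proves $(iv)\Rightarrow(iii)$. $\square$

## 4 Problems with Finitely Many Variables

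For separable spaces, Theorem 3.4 involves countably many variables. We show that finitely many do not suffice. Like Lindenstrauss's subspace of $\ell_1$ in [17], the example is the kernel of a quotient map which splits locally but not globally. We arrange for the local splittings to be isometric.

Let $Z$ be a separable reflexive space with an uncomplemented closed subspace $Y$, for instance $Z=\ell_3$ (see [18]). Let $q:Z\to V=Z/Y$ be the quotient map. For $k\ge1$, denote by $Z_k$ the space $Z$ with the equivalent norm
$$\|z\|_k=\max\{\|qz\|,\ \|z\|/k\}.$$
Put
$$W=\Big(\bigoplus_{k\ge1}Z_k\Big)_{\ell_1},\qquad Q:W\to V,\quad Qw=\sum_kqw_k,\qquad X_0=\ker Q.$$
The operator $Q$ is onto and $\|Q\|\le1$. Hence $X_0^{**}$ is identified with $\ker Q^{**}\subset W^{**}$.

We need two facts. First, every finite-dimensional subspace $G\subset V$ admits a linear map
$$\sigma_G:G\to W\quad\text{with}\quad Q\sigma_Gv=v,\quad\|\sigma_Gv\|=\|v\|\qquad(v\in G). \tag{4.1}$$
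Indeed, choose a linear $\tau:G\to Z$ with $q\tau v=v$, and an integer $k\ge\max\{1,\|\tau\|\}$. Then place $\tau v$ in the $k$-th coordinate.

Second, $W$ is the dual of the $c_0$-sum $N$ of the spaces $Z_k^*$. Each $\omega\in W^{**}$ therefore decomposes uniquely, and linearly, as $\omega=w+s$, where $w\in W$ and $s$ vanishes on $N$. Moreover,
$$\|\omega\|=\|w\|+\|s\|. \tag{4.2}$$
To see this, take elements of $B_{W^*}$ which almost norm $w$ and $s$. Replace a long initial segment of the coordinates of the second by those of the first. This does not change the value of $s$, and the resulting functional almost norms $w$ as well.

**Lemma 4.1.** *For every finite-dimensional $E\subset X_0^{**}$, there is a linear projection of norm at most one from $X_0+E$ onto $X_0$.*

*Proof.* As $\omega=w+s$ ranges over $X_0+E$, the vector $Qw$ ranges over a finite-dimensional subspace $G$ of $V$. Put
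$$\pi\omega=w-\sigma_GQw.$$
This linear map takes its values in $X_0$ and fixes $X_0$. Since $Q^{**}\omega=0$, we have $\|Qw\|=\|Q^{**}s\|\le\|s\|$. By (4.1) and (4.2),
$$\|\pi\omega\|\le\|w\|+\|Qw\|\le\|\omega\|.\qquad\square$$

**Lemma 4.2.** *The space $X_0$ is not complemented in $X_0^{**}$.*

*Proof.* Take an ultrafilter on the set of finite-dimensional subspaces of $V$ which contains $\{G:G\supset G_0\}$ for each $G_0$. The formula $\sigma v=w^*\text{-}\lim_G\sigma_Gv$ defines a bounded operator $\sigma:V\to W^{**}$ with $Q^{**}\sigma v=v$.

Suppose that $\pi$ is a bounded projection of $X_0^{**}$ onto $X_0$. Then $w\mapsto\pi(w-\sigma Qw)$ is a bounded projection of $W$ onto $X_0$. Hence $Q$ has a bounded linear right inverse $U=(U_k)_{k\ge1}$.

We claim that, for some $n$,
$$\sum_{k>n}\|U_kv\|_k\le\tfrac12\qquad(v\in B_V). \tag{4.3}$$
Otherwise there are pairwise disjoint finite sets $I_i\subset\mathbb N$ and vectors $v_i\in B_V$ with $\sum_{k\in I_i}\|U_kv_i\|_k>\frac12$. For $k\in I_i$, choose $z_k^*\in B_{Z_k^*}$ norming $U_kv_i$, and put $z_k^*=0$ for the remaining $k$. The operator
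$$V\to\ell_1,\qquad v\mapsto(\langle U_kv,z_k^*\rangle)_k,$$
is compact, because $V$ is reflexive and $\ell_1$ has the Schur property. Yet the images of the $v_i$ do not have uniformly small tails. This proves (4.3).

The operator $A=\sum_{k\le n}U_k:V\to Z$ is bounded, and (4.3) gives $\|qA-\mathrm{id}_V\|\le\frac12$. So $A(qA)^{-1}$ is a bounded right inverse of $q$. This is impossible, as $Y$ is uncomplemented. $\square$

**Theorem 4.3.** *There is a separable smooth Banach space $X$ with the following properties:*

*(i) Every $\mathcal H_3$-problem with $J$ finite, and $T$ arbitrary, has the min-sup property.*

*(ii) $X$ is not complemented in $X^{**}$.*

*(iii) Some multifacility location problem with $J$ and $T$ countable does not have the min-sup property.*

*Proof.* We apply a classical smoothing to $X_0$. Let $(e_i)_{i\ge1}$ be dense in $B_{X_0}$, and consider the compact convex symmetric set
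$$K=\Big\{\sum_i2^{-i}\alpha_ie_i:\ \sum_i\alpha_i^2\le1\Big\}.$$
Let $X$ be $X_0$ with the equivalent norm whose unit ball is $B_{X_0}+K$. Its dual norm,
$$\|x^*\|_{X_0^*}+\Big(\sum_i4^{-i}\langle e_i,x^*\rangle^2\Big)^{1/2},$$
is strictly convex, so $X$ is smooth. By Goldstine's theorem, $B_{X^{**}}=B_{X_0^{**}}+K$.

The projections $\pi$ of Lemma 4.1 still have norm at most one. Indeed, let $\omega=b+u\in X+E$, with $b\in B_{X_0^{**}}$ and $u\in K$. Then $b\in X+E$, and $\pi\omega=\pi b+u\in B_{X_0}+K$.

Consider an $\mathcal H_3$-problem with $J$ finite and $\sup(D)<+\infty$. Take $z\in S(\widehat P)$, and let $E$ be the span of its coordinates. The point $x=(\pi z_j)_{j\in J}$ belongs to $C$ and, by Lemma 2.1, satisfies $h_t(x)\le\widehat h_t(z)\le\sup(D)$ for all $t$. This proves (i).

Statement (ii) is Lemma 4.2. Statement (iii) follows from (ii) and Theorem 3.4, applied with $\kappa=\aleph_0$. $\square$

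In particular, this space has the finite-infinite intersection property, although by Theorem 3.3 it is not a nonexpansive retract of its bidual.
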